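# A short proof of Doss's consistency theorem for the Bayes estimate of the median

Claude

*Autonomous unpublished manuscript*

**Abstract.** Give a location parameter a prior with full support, and give the error distribution a Dirichlet prior conditioned to have median 0. Doss (1985b) showed that the posterior of the location is consistent when the data are discrete with a unique median that is not an atom, provided the base density is bounded and its shifted logarithms are integrable. We prove this under the same hypotheses from the identity $\Gamma(x+1)=x\Gamma(x)$, Jensen's inequality and the strong law of large numbers. No asymptotic expansion is used. Short proofs of his three inconsistency theorems are also given. One clause of the first of these is proved under a differentiability condition, which the original proof uses tacitly. An example shows that the clause is false if the condition is dropped.

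## 1. Introduction

Let $X_i=\theta+\varepsilon_i$, where the errors are i.i.d. with median 0. Let $\theta$ have a prior probability distribution $\nu$. Independently, let the error distribution have the Dirichlet prior with parameter $2a\alpha_0$, conditioned on its median being 0. Here $a>0$, and $\alpha_0$ is a probability distribution with median 0 and continuous density $\alpha_0'$. By Theorem 1 of Doss (1985a), the posterior of $\theta$ is $\nu(d\theta|X)=p_n(\theta)\nu(d\theta)$, where

$$p_n(\theta)\propto M_n(\theta)\prod\nolimits^*\alpha_0'(X_i-\theta),\qquad M_n(\theta)=\frac1{\Gamma(a+nF_n(\theta))\,\Gamma(a+n-nF_n(\theta))}.\tag{1.1}$$

In this formula $F_n$ is the empirical c.d.f., and a star restricts a product or sum to the distinct values among $X_1,\dots,X_n$. The Bayes estimate is $\hat\theta=\int\theta\,\nu(d\theta|X)$.

Now let the observations be i.i.d. from a fixed $F$ with median $\theta_0$. The posterior (1.1) is *consistent* if it converges weakly to the point mass at $\theta_0$ almost surely. The estimate is consistent if $\hat\theta\to\theta_0$ almost surely.

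Our main object is Theorem 1 of Doss (1985b), which gives consistency for discrete $F$ under assumptions A2 and A4–A7 below. The original proof is the only one we know of. It starts from a Stirling expansion of $M_n$, valid where $F$ stays away from 0 and 1, and reaches the rest of the line by locating the sample median. It treats the starred product for each $\theta$, exchanges null sets, and passes to convergence in $\nu$-measure. Finally it estimates the numerator and denominator of the posterior separately and compares them through an entropy function.

The proof given here never approximates $M_n$. A telescoping product bounds the *ratio* of two of its values for every $n$. Jensen's inequality then reduces the starred product to a single sum that does not involve $\theta$. The expansion, the entropy function, the sample median and the argument on null sets all disappear.

Doss also found three kinds of inconsistency:

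(a) concentration away from the median, for normal $\alpha_0$;

(b) oscillation, for a three-point $F$;

(c) a dense sequence of estimates, for normal $\alpha_0$ and Cauchy data of large scale.

We prove these too. The ratio bound gives (b) without the law of the iterated logarithm or Taylor expansions, and one uniform limit gives (a) and (c). The statement of (a) needs a correction, explained after Theorem 2.

Several ingredients come from earlier work. Comparing a remote set with a set of positive prior mass goes back to Schwartz (1965); see Miller (2021) for a general version. Jensen's inequality is a standard way to bound a posterior denominator, as in Lemma 8.1 of Ghosal, Ghosh and van der Vaart (2000). For $a=1$, Lemma 1 is a version of the elementary Gaussian bound for binomial coefficients in Lovász, Pelikán and Vesztergombi (2003, Chapter 3). The use of $n$th roots in Lemma 2 follows Berk (1966), who also exhibited an oscillating posterior. The truncation (3.3) is Doss's, as are the convexity calculation and the appeal to the Hewitt–Savage law in Theorem 4.

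For related priors, Diaconis and Freedman (1986a, b) proved inconsistency in the symmetric location problem, and Hjort (1986) extended (1.1) to several constraints. Lee, Lee, Lee and Jo (2025) study asymptotic normality for conditional Dirichlet posteriors with the starred product removed.

Section 2 proves the ratio bound and Section 3 the consistency theorem. Section 4, which Section 3 does not need, treats inconsistency. Section 5 is a summary. Theorems and assumptions are numbered as in Doss (1985b), but no result of that paper is assumed.

## 2. Preliminaries and heuristics

ASSUMPTIONS.

A2. The support of $\nu$ is $\mathbb R$.

A3. $\int|\theta|\,\nu(d\theta)<\infty$.

Assumption A3 is used only for statements about $\hat\theta$. Put

$$\Delta_n(\theta)=\left(F_n(\theta)-\tfrac12\right)^2,\qquad \Delta(\theta)=\left(F(\theta)-\tfrac12\right)^2.$$

**LEMMA 1.** *If $\Delta_n(\theta)\ge\Delta_n(t)$, then*

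$$\frac{M_n(\theta)}{M_n(t)}\le\exp\Big\{-\frac{n^2}{n+a}\big(\Delta_n(\theta)-\Delta_n(t)\big)\Big\}.\tag{2.1}$$

PROOF. If $k=nF_n(\theta)$, then $M_n(\theta)$ equals $w_k=1/[\Gamma(a+k)\Gamma(a+n-k)]$, and $n^2\Delta_n(\theta)$ equals $d_k=(k-n/2)^2$. Both are unchanged when $k$ is replaced by $n-k$, so only indices $k\ge n/2$ matter. For $n/2\le k<n$,

$$\frac{w_{k+1}}{w_k}=\frac{a+n-k-1}{a+k}=1-\frac{d_{k+1}-d_k}{a+k}\le\exp\Big\{-\frac{d_{k+1}-d_k}{n+a}\Big\}.$$

Multiply over consecutive values of $k$. □

Thus $M_n$ favors points that split the sample evenly, by a factor exponential in $n$. For discrete data most observations are repeats, and the starred product has too few factors to offset this. For continuous data it has $n$ factors and can move the posterior.

## 3. Consistency

ASSUMPTIONS.

A4. $\theta_0$ is the only median of $F$.

A5. $F$ has no atom at $\theta_0$.

A6. $b=\sup\alpha_0'$ is finite.

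A7. $E|\log\alpha_0'(X_1-\theta)|<\infty$ for each real $\theta$.

**THEOREM 1.** *Let $F$ be discrete, and let A2 and A4–A7 hold. Then the posterior (1.1) is consistent, whatever the value of $\theta_0$. Indeed, for each $\varepsilon>0$ there is a $\delta>0$ such that, almost surely, for all large $n$,*

$$p_n(\theta)\le e^{-\delta n/2}\quad\text{whenever }|\theta-\theta_0|\ge\varepsilon.\tag{3.1}$$

REMARK. By A7, $\alpha_0'(x-\theta)>0$ for every atom $x$ and every $\theta$. With A6, this shows that (1.1) can almost surely be normalized.

PROOF OF THEOREM 1. By A4, $F(\theta_0-\varepsilon)<\frac12<F(\theta_0+\varepsilon)$, so we can choose $\delta>0$ with $\Delta(\theta_0\pm\varepsilon)>3\delta$. By A5, we can choose $\tau>0$ with $\Delta(\theta_0\pm\tau)<\delta$. Apply the strong law at these four points and use the monotonicity of $F_n$. Almost surely, for all large $n$, we get $\Delta_n(\theta)>3\delta$ and $\Delta_n(t)<\delta$ whenever $|\theta-\theta_0|\ge\varepsilon$ and $|t-\theta_0|\le\tau$. For such $\theta$ and $t$, Lemma 1 gives $M_n(t)\ge e^{\delta n}M_n(\theta)$ once $n\ge a$.

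Let $g=\log(b/\alpha_0')\ge0$. By A2 and A7, the set

$$B=\{t:\ |t-\theta_0|\le\tau,\ Eg(X_1-t)\le j\}$$

has $\nu(B)>0$ for some finite $j$. The average $G(x)=\nu(B)^{-1}\int_Bg(x-t)\,\nu(dt)$ then satisfies $EG(X_1)\le j$. For $n$ as above and $|\theta-\theta_0|\ge\varepsilon$,

$$p_n(\theta)=\frac{M_n(\theta)\,e^{-\sum^*g(X_i-\theta)}}{\int M_n(t)\,e^{-\sum^*g(X_i-t)}\,\nu(dt)}\le\frac{e^{-\delta n}}{\int_Be^{-\sum^*g(X_i-t)}\,\nu(dt)}\le\frac{e^{-\delta n+\sum^*G(X_i)}}{\nu(B)},\tag{3.2}$$

where the last step is Jensen's inequality.

Since $F$ is discrete and $G$ is integrable, there is a finite set $K$ of atoms with $E[G(X_1)I(X_1\notin K)]<\delta/2$, and $G$ is finite on $K$. Each atom enters a starred sum at most once, so

$$\sum\nolimits^*G(X_i)\le\sum_{x\in K}G(x)+\sum_{i=1}^nG(X_i)I(X_i\notin K).\tag{3.3}$$

By the strong law, $\limsup n^{-1}\sum^*G(X_i)<\delta/2$ almost surely. Hence (3.2) yields (3.1). Integrating (3.1) against $\nu$, for $\varepsilon=1,\frac12,\frac13,\dots$, gives consistency. □

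**COROLLARY 1.** *If A3 also holds, then $\hat\theta\to\theta_0$ almost surely.*

PROOF. By (3.1), eventually $|\hat\theta-\theta_0|\le\varepsilon+e^{-\delta n/2}\int|\theta-\theta_0|\,\nu(d\theta)$. □

## 4. Inconsistency

For continuous data the limit of the posterior is described in terms of

$$\psi(t)=t\log t+(1-t)\log(1-t),\qquad0\le t\le1,$$

with $0\log0=0$. This function is continuous, decreases on $[0,\frac12]$ and increases on $[\frac12,1]$. For continuous $F$ and any real $\mu$, let

$$h_\mu(\theta)=\tfrac12(\theta-\mu)^2+\psi(F(\theta)),$$

and let $S_\mu$ be the set of its minimizers. This set is nonempty and compact. Write $\bar X_n$ for the sample mean.

The next lemma serves for both (a) and (c). Its point is that the $n$th root of the suitably scaled posterior density converges uniformly on the whole line, so the tails need no separate treatment.

**LEMMA 2.** *Let $\alpha_0$ be standard normal, let $F$ be continuous, and let A2 hold. Almost surely, the following is true for every $\mu$ and along every subsequence on which $\bar X_n\to\mu$.*

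1. *For every open $O\supset S_\mu$, $p_n\to0$ uniformly off $O$.*
2. *Under A3, the distance from $\hat\theta$ to $[\min S_\mu,\max S_\mu]$ tends to 0.*

PROOF. Let $\rho_k=\log\Gamma(a+k)-k\log k+k$. Then

$$\rho_{k+1}-\rho_k=\log\frac{a+k}{k+1}+1-k\log\Big(1+\frac1k\Big)\to0,$$

so $\max_{0\le k\le n}|\rho_k|=o(n)$. With $k=nF_n(\theta)$,

$$-\log M_n(\theta)=n\log n-n+n\psi(F_n(\theta))+\rho_k+\rho_{n-k}.$$

Almost surely there are no ties and, by the Glivenko–Cantelli theorem, $F_n\to F$ uniformly. Fix such a sample sequence. Then $p_n\propto f_n^{\,n}$, where

$$f_n(\theta)=e^{-(\theta-\bar X_n)^2/2}\,e^{-\psi(F_n(\theta))}\,e^{-(\rho_k+\rho_{n-k})/n}.$$

The functions $e^{-x^2/2}$ and $e^{-\psi}$ are bounded and uniformly continuous. Hence $f_n\to f=e^{-h_\mu}$ uniformly on $\mathbb R$ along the subsequence.

Since $f$ is continuous and vanishes at infinity, there are positive $u,v$ and a nonempty open interval $U$ with $\sup_{O^c}f<u<v<\inf_Uf$. Eventually $f_n\le u$ off $O$ and $f_n\ge v$ on $U$. Then $p_n\le(u/v)^n/\nu(U)$ off $O$, which proves part 1.

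For part 2, let $d$ be the distance to the stated interval. By convexity,

$$d(\hat\theta)\le\int d(\theta)p_n(\theta)\,\nu(d\theta)\le\varepsilon+\Big(\sup_{d\ge\varepsilon}p_n\Big)\int d(\theta)\,\nu(d\theta),$$

and part 1 applies with $O=\{d<\varepsilon\}$. □

We shall also use the law of Hewitt and Savage (1955): an event determined by an i.i.d. sequence and invariant under finite permutations has probability 0 or 1. Since $P(E_n\text{ infinitely often})\ge\limsup P(E_n)$, it follows that if each event $E_n$ is determined by $X_1+\dots+X_n$, then

$$\limsup P(E_n)>0\quad\text{implies}\quad P(E_n\text{ infinitely often})=1.\tag{4.1}$$

### (a) Inconsistency: concentration away from the median

**THEOREM 2.** *Let $\alpha_0$ be standard normal and let A2 hold. Let $F$ have a density, a unique median $m$ and a finite mean $\mu\ne m$.*

1. *$S_\mu$ lies in the closed interval with endpoints $m$ and $\mu$. Almost surely, $\nu(O|X)\to1$ for every open $O\supset S_\mu$.*
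2. *If $F$ is differentiable at $m$, then $S_\mu$ is bounded away from $m$, so the posterior is inconsistent.*

PROOF. As $\theta$ moves away from the stated interval, the first term of $h_\mu$ increases strictly and the second does not decrease. This locates $S_\mu$. The rest of part 1 is Lemma 2, since $\bar X_n\to\mu$ almost surely.

In part 2, $\psi'(\frac12)=0$ gives $h_\mu'(m)=m-\mu\neq0$. So $m$ is not in the compact set $S_\mu$. □

REMARK. Doss states part 2 without assuming differentiability, although his proof computes $h_\mu'(m)$. The existence of a density is not enough. Let $V$ be uniform on $(0,1)$, and let $X_1$ be $V^2$ or $-V^2/2$ according to an independent fair coin. Then $F$ has a density, $m=0$, $\mu=\frac1{12}$, and $F(\theta)=(1+\sqrt\theta)/2$ on $[0,1]$. Since $\psi''\ge4$, we have $\psi(t)-\psi(\frac12)\ge2(t-\frac12)^2$. Therefore

$$h_\mu(\theta)-h_\mu(0)\ge\frac{\theta^2}2-\frac\theta{12}+\frac\theta2>0\qquad(0<\theta\le\mu).$$

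By part 1, $S_\mu=\{0\}$ and the posterior is consistent.

**COROLLARY 2.** *Add A3 to the hypotheses of Theorem 2. If $S_\mu=\{s\}$, then $\hat\theta\to s$ almost surely. If $F$ is differentiable at $m$, then $P(\hat\theta\to m)=0$.*

PROOF. Apply part 2 of Lemma 2. In the second case $[\min S_\mu,\max S_\mu]$ excludes $m$, by Theorem 2. □

### (b) Inconsistency: oscillation

Let $J_-=[-1,0)$ and $J_+=[0,1)$. Let $\nu_\pm$ be the normalized restriction to $J_\pm$ of

$$\bar\nu(d\theta)=\alpha_0'(-1-\theta)\,\alpha_0'(-\theta)\,\alpha_0'(1-\theta)\,\nu(d\theta).$$

This is the product that (1.1) produces; Doss writes it in the form it takes for symmetric $\alpha_0$. For a signed measure $\lambda$, let $\|\lambda\|=\sup_A|\lambda(A)|$, the supremum being over Borel sets.

**THEOREM 3.** *Let $\nu$ be continuous and satisfy A2, let $\alpha_0'$ be positive and bounded, and let $F$ be uniform on $\{-1,0,1\}$. For each choice of sign:*

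1. *Almost surely, $\|\nu(\cdot|X)-\nu_\pm\|\to0$ along some subsequence.*
2. *$P\{\|\nu(\cdot|X)-\nu_\pm\|<\varepsilon\}\to\frac12$ for $0<\varepsilon<\frac12$.*

PROOF. Let $N_-,N_0,N_+$ count the observations equal to $-1,0,1$, and put $D_n=N_+-N_-=X_1+\dots+X_n$. Almost surely, for all large $n$, the three counts are positive and $N_0\ge(n+a)/4$. For such $n$ the posterior is proportional to $M_n\bar\nu$. As $M_n$ is constant on each of $J_-$ and $J_+$, the posterior conditioned on $J_\pm$ is exactly $\nu_\pm$.

The function $\Delta_n$ equals $(\frac12-N_\pm/n)^2$ on $J_\pm$, and elsewhere takes its largest possible value, $\frac14$. Suppose $D_n\ge0$. For $\theta\notin J_+$ and $t\in J_+$,

$$\Delta_n(\theta)-\Delta_n(t)\ge\Big(\frac12-\frac{N_-}n\Big)^2-\Big(\frac12-\frac{N_+}n\Big)^2=\frac{D_nN_0}{n^2},$$

so Lemma 1 gives $M_n(\theta)\le e^{-D_n/4}M_n(t)$. The case $D_n\le0$ is symmetric. Put $c=b^3/\min\{\bar\nu(J_-),\bar\nu(J_+)\}$. When $\pm D_n\ge0$, we obtain

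$$\|\nu(\cdot|X)-\nu_\pm\|=\nu(J_\pm^c|X)\le\sup_{\theta\notin J_\pm}p_n(\theta)\le c\,e^{-|D_n|/4}.\tag{4.2}$$

By the central limit theorem, $P(\pm D_n>L)\to\frac12$ for every $L$. So (4.1) gives $\limsup D_n=\infty$ and $\liminf D_n=-\infty$ almost surely, and part 1 follows from (4.2). The same limit and (4.2) show that each probability in part 2 has lower limit at least $\frac12$. The two events are disjoint because $\|\nu_+-\nu_-\|=1$, so both limits equal $\frac12$. □

**COROLLARY 3.** *Add A3 to the hypotheses of Theorem 3, and let $\theta_-<0<\theta_+$ be the means of $\nu_-$ and $\nu_+$. Almost surely, both are limit points of $\hat\theta$. The distribution of $\hat\theta$ converges to the one with mass $\frac12$ at each of them.*

PROOF. For $n$ as above, the posterior integral of $\theta-\theta_\pm$ over $J_\pm$ is zero. When $\pm D_n\ge0$, (4.2) therefore gives

$$|\hat\theta-\theta_\pm|\le c\,e^{-|D_n|/4}\int|\theta-\theta_\pm|\,\nu(d\theta).$$

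Now use the same facts about $D_n$. □

In particular, $P(|\hat\theta-\theta_\pm|<\varepsilon)\to\frac12$ for $0<\varepsilon<\theta_+-\theta_-$. This range should replace $0<\varepsilon<\frac12$ in the original corollary, since the limit is 1 when $\varepsilon>\theta_+-\theta_-$.

### (c) Inconsistency: every point is a limit point

Let $C_\sigma$ be the Cauchy c.d.f. with center 0 and scale $\sigma$.

**THEOREM 4.** *Let $\alpha_0$ be standard normal, let A2 hold, and let $F=C_\sigma$ with $\sigma$ sufficiently large. Almost surely, for every real $s$, the posterior converges weakly to the point mass at $s$ along some subsequence.*

PROOF. Each $\bar X_n$ has distribution $C_\sigma$. By (4.1), almost surely $\bar X_n$ visits every open interval with rational endpoints infinitely often. Thus every real $\mu$ is a subsequential limit of $\bar X_n$.

Let $\phi=\psi\circ C_1$. Then

$$\phi''=\frac{(C_1')^2}{C_1(1-C_1)}+C_1''\log\frac{C_1}{1-C_1}.$$

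The first term is positive. The second is continuous and is $O(|x|^{-3}\log|x|)$ at infinity. So $\phi''$ is bounded below, and for large $\sigma$ we have $h_\mu''(\theta)=1+\sigma^{-2}\phi''(\theta/\sigma)>0$ for all $\mu$ and $\theta$.

Given $s$, take $\mu=s+\sigma^{-1}\phi'(s/\sigma)$. Then $h_\mu'(s)=0$, so $S_\mu=\{s\}$, and Lemma 2 applies. □

**COROLLARY 4.** *If A3 also holds, then $\hat\theta\to s$ along the same subsequence.*

PROOF. Apply part 2 of Lemma 2. □

## 5. Summary

The consistency theorem, with its original hypotheses, rests on three inequalities. The ratio bound (2.1) gives points near the median an exponential advantage. Jensen's inequality in (3.2) bounds the opposing effect of the base density by one sum over distinct observations. The truncation (3.3) shows that for discrete data this sum is too small to remove the advantage.

The same ratio bound reduces the three-point example to the behavior of a random walk. The function $\psi$ is needed only in Theorems 2 and 4, where it determines the location of the limit. All the inconsistency results are recovered, subject to the corrections noted in Section 4.

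## References

BERK, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Statist.* **37** 51–58.

DIACONIS, P. and FREEDMAN, D. (1986a). On the consistency of Bayes estimates. *Ann. Statist.* **14** 1–26.

DIACONIS, P. and FREEDMAN, D. (1986b). On inconsistent Bayes estimates of location. *Ann. Statist.* **14** 68–87.

DOSS, H. (1985a). Bayesian nonparametric estimation of the median; Part I: Computation of the estimates. *Ann. Statist.* **13** 1432–1444.

DOSS, H. (1985b). Bayesian nonparametric estimation of the median; Part II: Asymptotic properties of the estimates. *Ann. Statist.* **13** 1445–1464.

GHOSAL, S., GHOSH, J. K. and VAN DER VAART, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28** 500–531.

HEWITT, E. and SAVAGE, L. J. (1955). Symmetric measures on Cartesian products. *Trans. Amer. Math. Soc.* **80** 470–501.

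HJORT, N. L. (1986). Discussion of "On the consistency of Bayes estimates." *Ann. Statist.* **14** 49–55.

LEE, J., LEE, K., LEE, J. and JO, S. (2025). Conditional Dirichlet processes and functional condition models. arXiv:2506.15932.

LOVÁSZ, L., PELIKÁN, J. and VESZTERGOMBI, K. (2003). *Discrete Mathematics: Elementary and Beyond.* Springer, New York.

MILLER, J. W. (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. *J. Mach. Learn. Res.* **22**. arXiv:1907.09611.

SCHWARTZ, L. (1965). On Bayes procedures. *Z. Wahrsch. verw. Gebiete* **4** 10–26.
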